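\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bw}{\mathbf w}
\newcommand{\dist}{\mathbf d}
\newcommand{\disc}{\mathsf B}
\DeclareMathOperator{\osc}{osc}

\title[Multifractal Aggregate Investment in Mean-Field Equilibrium]{Multifractal Aggregate Investment in a Mean-Field Equilibrium Model with Irreversibility and Common Brownian Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
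We study the two-regime industry of A\"id, Basei and Ferrari when part of the Brownian productivity shock is common to all firms and firms forecast the actual price. We assume that the exponent of inverse demand is below one, that the price floor exceeds the user cost of capital, and that the discount rate exceeds the variance of the shocks. We prove that, however small the common shock, equilibrium aggregate investment has no rate: between regime switches it is singular continuous and multifractal. Its local dimension lies strictly between $1/2$ and $1$. We express this dimension, and that of the set of dates where the H\"older exponent is at most a given level, through Brownian survival exponents. The scaling exponent of the squared increments is obtained in closed form. All these quantities depend on the economy through one endogenous process. The main step is to show that the investment threshold, a free boundary over the space of size distributions, is differentiable in the direction of the common shock at every state visited between switches.
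\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 49N80, 91A16, 93E20, 35R35, 28A80, 60J65.

\section{Introduction}

We ask how much of the irregularity of irreversible investment survives aggregation in a competitive industry. A firm facing Brownian shocks and proportional costs invests only when its capacity touches a threshold. With a constant threshold, its cumulative investment is a local time, carried by a set of dates of dimension $1/2$. If shocks are independent across firms, the average of these local times is smooth. Actual industries face both firm-level and common shocks, and since Bertola and Caballero \cite{BC} firm-level risk has been a standard explanation for the smoothness of aggregate investment. Prices are a second possible source of smoothing, because the equilibrium threshold responds to the common shock.

We answer the question in the model of A\"id, Basei and Ferrari \cite{ABF}, with two changes. First, productivity has a common Brownian component. Second, firms forecast the actual price, whereas in \cite{ABF} they use a long-run price for each regime. The state of the industry is then the regime together with the whole distribution of capacities.

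\medskip
\noindent\textbf{Mathematical results.} Under Assumption \ref{ass}, Theorem \ref{main} describes equilibrium aggregate investment between regime switches. It is a singular measure without atoms. We determine its local dimension, the increasing part of its multifractal spectrum, and the scaling of its squared increments. Near a date $t$, each of them is a universal function of
\[
\chi_t=(1-\beta_t)\,\frac{\text{common volatility}}{\text{idiosyncratic volatility}},
\]
where $\beta_t$ is the elasticity of the threshold with respect to a proportional change in all capacities.

The proof has three steps. We first construct the equilibrium and show that its threshold is a Lipschitz function of the size distribution. This step uses the specification of \cite{ABF}: quadratic costs make the best response homogeneous, and power demand then gives a contraction in logarithmic distance, for any strength of the interaction.

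The second step shows that $\beta_t$ exists. The threshold is the free boundary of a degenerate obstacle problem in infinite dimension. We prove that over a short time the size distribution moves by a dilation, up to an error smaller than the Brownian scale. The obstacle problem is therefore close to a planar one, to which Caffarelli's regularity theorem applies. In the third step we freeze $\chi_t$ over blocks of scales and compare aggregate investment with products of conditional survival probabilities.

\medskip
\noindent\textbf{Economic results.} In this model, neither firm-level risk nor price adjustment produces an aggregate investment rate. The mean square of the rate measured over periods of length $r$ diverges as an explicit power of $1/r$. Prices can offset at most a fraction $\alpha$ of a common shock, where $\alpha<1$ is the exponent of inverse demand. If firm-level volatility differs enough between the regimes, the divergence is faster in the calmer one.

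\medskip
\noindent\textbf{Related literature.} Competitive equilibria with irreversible investment and aggregate risk are constructed in \cite{Leahy,BK} and, with heterogeneous producers, in \cite{KPZ}. Stationary mean-field games of singular control are studied in \cite{ABF,CDF}. The free boundary of a capacity expansion game without common noise is studied in \cite{DLG}. Master equations with common noise and regular controls are treated in \cite{CDLL,CMY}. We know of no earlier differentiability result for the free boundary of a mean-field game of singular control with Brownian common noise.

The closest probabilistic work concerns an exogenous Brownian boundary. Burdzy and Nualart \cite{BN} study reflection on such a boundary and the support of the conditional hitting law. Singularity of conditional hitting laws is proved by Krylov \cite{Kry15}, when the observed noise is sufficiently dominant, and by Benjamini and Shamov \cite{BS}. H\"older bounds for the associated stochastic PDEs are given in \cite{Kry03,Ger}. Mallein and Mi\l o\'s \cite{MM} obtain the almost sure exponent of survival above a Brownian path; we use their theorem, and their tools of positive association and log-concavity. These works do not determine a multifractal spectrum, and their boundary is given in advance. Deriving a spectrum from the moments of a conditional survival probability follows Lawler's approach to harmonic measure on planar Brownian paths \cite{Law}.

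\medskip
\noindent\textbf{Structure of the paper.} Section \ref{s:model} gives the model and the main result, and Section \ref{s:econ} discusses its meaning. The proof is in Section \ref{s:proof}, with three lemmas proved in Appendix \ref{s:app}.

\section{The Model and the Main Result}\label{s:model}

We work on a product probability space. The first factor carries the common shocks: a Brownian motion $W$ and an independent Markov chain $\eps$ on $\{1,2\}$, which starts from a given state and leaves state $i$ at rate $p_i>0$. The second carries the shocks of a representative firm: a Brownian motion $B$ and an independent initial capacity $\xi>0$ with $\E\xi^2<\infty$. We write $\PP^1$ and $\E^1$ for integration over the second factor, that is, across firms. The augmented filtration of $(W,\eps)$ is $\mathbb G$, and that of $(\xi,B,W,\eps)$ is $\mathbb F$. A \emph{spell} is a maximal open time interval on which $\eps$ is constant.

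A control is an $\mathbb F$-adapted, nondecreasing, c\`adl\`ag process $I$ with $I_{0-}=0$. Capacity follows
\[
dX_t=-\delta X_t\,dt+\sigma_{\eps_t}X_t\,dB_t+\nu X_t\,dW_t+X_t\circ dI_t,\qquad X_{0-}=\xi .
\]
As in \cite{ABF}, where $\nu=0$, this means that $X=\xi Ge^I$ and $X\circ dI=G\,d(\xi e^I)$, with
\[
G_t=e^{\gamma_t}M_t,\qquad \gamma_t=\nu W_t-(\delta+\tfrac12\nu^2)t,\qquad
M_t=\exp\Big(\int_0^t\sigma_{\eps_s}dB_s-\frac12\int_0^t\sigma_{\eps_s}^2ds\Big).
\]
A control is admissible if $\|X\|^2:=\E\int_0^\infty e^{-\rho t}X_t^2dt<\infty$. Given a price process $\eta$, its profit is
\[
\mathcal J(I,\eta)=\E\int_{[0,\infty)}e^{-\rho t}\big((\eta_tX_t-cX_t^2)\,dt-\kappa X_t\circ dI_t\big).
\]

\begin{definition}
A \emph{mean-field equilibrium} consists of a bounded $\mathbb G$-progressive process $\eta$ and an admissible control $I$ maximizing $\mathcal J(\cdot,\eta)$, such that
\[
\eta_t=\varphi_{\eps_t}+\zeta_{\eps_t}Q_t^{-\alpha},\qquad Q_t=\E^1X_t .
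\]
\end{definition}

\begin{assumption}\label{ass}
The constants $\delta,c,\kappa,\sigma_1,\sigma_2,\nu$ are positive, $\zeta_1,\zeta_2\ge0$, and
\[
0<\alpha<1,\qquad \min_i\varphi_i>\kappa(\rho+\delta),\qquad \rho>\bar\sigma^2:=\nu^2+\max_i\sigma_i^2 .
\]
\end{assumption}

The size distribution $\mu_t$ is the law of $X_t$ under $\PP^1$. We write $e^y\mu$ for the image of a law $\mu$ under $x\mapsto e^yx$. \emph{Aggregate investment} and its H\"older exponent at $t$ are
\[
\Lambda(dt)=\E^1[X_t\circ dI_t],\qquad \mathfrak h(t)=\liminf_{r\downarrow0}\frac{\ln\Lambda([t-r,t+r])}{\ln r}.
\]

The result involves exponents that do not depend on the economic model. For a continuous path $w$ with $w_0=0$, let
\[
S_T(w)=\PP^1\big(1+B_s+w_s\ge0\text{ for all }s\le T\big).
\]
For $\chi,q>0$, set
\begin{equation}\label{lambda}
\phi_T(\chi,q)=-\ln\E\big[S_T(\chi W)^q\big],\qquad \lambda(\chi,q)=\lim_{T\to\infty}\frac{\phi_T(\chi,q)}{\ln T}.
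\end{equation}
Lemma \ref{l:exp} shows that the limit exists and is differentiable in $q$. Define
\[
\Psi(\chi,q)=\frac q2+\lambda(\chi,q)-1,\qquad D(\chi)=\partial_q\Psi(\chi,1),\qquad \Psi^*(\chi,u)=\inf_{q>0}\{qu-\Psi(\chi,q)\}.
\]
Let $\mathcal D_n$ be the family of dyadic intervals of length $2^{-n}$.

\begin{theorem}[Structure of equilibrium aggregate investment]\label{main}
Under Assumption \ref{ass} there is a unique mean-field equilibrium. For a deterministic function $A$, it satisfies
\begin{equation}\label{reflect}
X_t=G_t\Big(\xi\vee\sup_{s\le t}\frac{a_s}{G_s}\Big),\qquad a_t=A(\mu_t,\eps_t).
\end{equation}
There is a constant $\vartheta>0$ such that, almost surely, the following hold on every compact interval $K$ of positive length contained in a spell.
\begin{enumerate}
\item[(i)] The elasticity $\beta_t=\partial_y\ln A(e^y\mu_t,\eps_t)|_{y=0}$ exists for all $t\in K$. It is H\"older continuous, $|\beta_t|\le\alpha$, and, uniformly for $s<t$ in $K$,
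\[
\ln a_t-\ln a_s=\beta_s\nu(W_t-W_s)+O\big((t-s)^{1/2+\vartheta}\big).
\]
Put $\chi_t=(1-\beta_t)\nu/\sigma_{\eps_t}$ and $\varrho_t=\chi_t^2/(1+\chi_t^2)$.
\item[(ii)] On $K$, the measure $\Lambda$ has no atoms, charges every open subinterval, and is singular with respect to Lebesgue measure. For $\Lambda$-almost every $t\in K$,
\[
\lim_{r\downarrow0}\frac{\ln\Lambda([t-r,t+r])}{\ln r}=D(\chi_t)\in(\tfrac12,1).
\]
\item[(iii)] For $u>1/2$, let $F(u)=\max_{t\in K}\Psi^*(\chi_t,u)$. The set $\{t\in K:\mathfrak h(t)\le u\}$ has Hausdorff dimension $F(u)$ if $F(u)>0$, and is empty if $F(u)<0$.
\item[(iv)] The squared increments satisfy
\[
\lim_{n\to\infty}-\frac1n\log_2\sum_{J\in\mathcal D_n,\,J\subset K}\Lambda(J)^2=\min_{t\in K}\frac{\pi}{2\arccos(-\varrho_t)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The spectrum is not degenerate. By Lemma \ref{l:exp}, $\Psi^*(\chi,\cdot)$ increases continuously from $D(\chi)$ at $u=D(\chi)$ to $1$ at $u=\partial_q\Psi(\chi,0+)>1$. We do not treat the decreasing part of the spectrum, which concerns dates of unusually low investment. We have closed forms for $\lambda$ only at $q=1,2$, and we do not determine the sign of $\beta_t$.
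\end{remark}

\section{Economic Implications}\label{s:econ}

\subsection{The measured investment rate}
An observer who records investment over periods $J$ of length $r=2^{-n}$ reports the rates $\Lambda(J)/r$. By (iv), their mean square over $K$ is $r^{-\mathsf e+o(1)}$, where
\[
\mathsf e=\frac{2\arcsin\varrho}{\pi+2\arcsin\varrho},\qquad\varrho=\max_{t\in K}\varrho_t .
\]
The exponent increases from $0$ to $1/2$ with $\varrho$, and equals $1/4$ at $\chi=1$. Firm-level risk thus smooths investment, as argued in \cite{BC}, but only partially: the measured rate has no bounded variance as sampling becomes finer.

\subsection{Prices and regimes}
A positive common shock moves firms away from the threshold, and a negative one pushes them against it. The threshold would cancel this effect if $\beta_t=1$. Since $|\beta_t|\le\alpha$, we have instead
\[
(1-\alpha)\nu/\sigma_{\eps_t}\le\chi_t\le(1+\alpha)\nu/\sigma_{\eps_t},
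\]
whatever the values of $\zeta_i$ and the size distribution. If $\sigma_1/\sigma_2>(1+\alpha)/(1-\alpha)$, then $\mathsf e$ is always larger in regime 2, where individual firms face less risk.

If firms use one fixed price per regime, as in \cite{ABF}, their behavior is that of the case $\zeta_1=\zeta_2=0$, with $\varphi_i$ equal to those prices. The theorem then applies with $\beta_t=0$.

\section{Equilibrium Construction and Proof of Theorem \ref{main}}\label{s:proof}

The proof proceeds as follows.
\begin{enumerate}
\item \textbf{First step}: we construct the equilibrium and prove \eqref{reflect}.
\item \textbf{Second step}: we differentiate the threshold and prove (i).
\item \textbf{Third step}: we estimate $\Lambda$ on small intervals and prove (ii)--(iv).
\end{enumerate}
The letter $C$ denotes finite positive constants that may change from line to line. We write $\osc_J$ for the oscillation of a path on $J$.

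\subsection{First step: Constructing the equilibrium threshold}

Since $e^{-\rho t}G_t=(\rho+\delta)\E[\int_t^\infty e^{-\rho s}G_sds\,|\,\mathcal F_t]$, optional projection and Fubini's theorem give
\[
\mathcal J(I,\eta)=\kappa\E\xi+c\|h\|^2-c\|X-h\|^2,\qquad h=\frac{\eta-\kappa(\rho+\delta)}{2c}.
\]
The best response is therefore the projection of the \emph{target} $h$ on the admissible capacities. Let $\mathcal H$ be the space of positive $\mathbb G$-progressive targets with bounded logarithm. It is complete for Thompson's distance $\|\ln h-\ln h'\|_\infty$ \cite{Tho}.

For $h\in\mathcal H$, define
\[
v^h(x)=\sup_\tau\E\int_0^\tau e^{-\rho t}G_t(xG_t-h_t)\,dt,\qquad A^h=\sup\{x\ge0:v^h(x)=0\},
\]
where $\tau$ ranges over stopping times. The function $v^h$ is nonnegative, nondecreasing, convex and $\|G\|^2$-Lipschitz. It is nonincreasing in $h$ and homogeneous in $(x,h)$. Hence, if $h$ and $h'$ are at distance $\mathfrak d$,
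\begin{equation}\label{sandwich}
v^h(e^{-\mathfrak d}x)\le v^{h'}(x)\le v^h(e^{\mathfrak d}x),\qquad e^{-\mathfrak d}A^h\le A^{h'}\le e^{\mathfrak d}A^h .
\end{equation}
The next lemma is a form of the classical link between irreversible investment and optimal stopping \cite{BK}.

\begin{lemma}\label{l:best}
Let $h\in\mathcal H$.
\begin{enumerate}
\item[(a)] The best response is $G(\xi\vee L^h)$, where $L^h$ is a nondecreasing process that does not depend on $\xi$. The map $h\mapsto L^h$ is nondecreasing and positively homogeneous.
\item[(b)] Let $a$ be positive, bounded, c\`adl\`ag and $\mathbb G$-adapted. If $\inf\{t:xG_t\le a_t\}$ attains $v^h(x)$ for every $x>0$, then $L^h_t=\sup_{s\le t}a_s/G_s$.
\item[(c)] We have $0<A^h<\infty$ and $GL^h\ge C^{-1}\operatorname{ess\,inf}h$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{s:app}. \end{proof}

For laws on $(0,\infty)$ with finite mean, put
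\[
m_\mu(k)=\int(x\vee k)\,\mu(dx),\qquad\dist(\mu,\mu')=\sup_{k\ge0}|\ln m_\mu(k)-\ln m_{\mu'}(k)|.
\]
Note that $m_\mu(0)$ is the mean of $\mu$ and that $\dist(e^y\mu,e^y\mu')=\dist(\mu,\mu')$. Let
\[
H_i(Q)=\frac{\varphi_i-\kappa(\rho+\delta)+\zeta_iQ^{-\alpha}}{2c}.
\]
By Assumption \ref{ass}, $\ln H_i$ is $\alpha$-Lipschitz as a function of $\ln Q$.

\begin{prop}\label{p:eq}
For every initial law $\mu$ and regime $i$ there is a unique equilibrium target $h^{\mu,i}$. Write $v(x;\mu,i)$ and $A(\mu,i)$ for the corresponding $v^h(x)$ and $A^h$.
\begin{enumerate}
\item[(a)] The logarithms of $h^{\mu,i}$ and $A(\mu,i)$ are bounded uniformly in $(\mu,i)$. If $y,z\ge0$, $m_{\mu'}\le e^zm_{e^y\mu}$ and $m_\mu\le e^zm_{e^y\mu'}$, then
\begin{equation}\label{stab}
\|\ln h^{\mu,i}-\ln h^{\mu',i}\|_\infty\le\alpha y+\frac{\alpha z}{1-\alpha}.
\end{equation}
\item[(b)] Formula \eqref{reflect} holds. Moreover $h^{\mu_t,\eps_t}=h^{\mu_{t-},\eps_t}$ for all $t$, where $\mu_{0-}=\mu$.
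\item[(c)] Put $b=\ln a$. On every interval $J$ with $|J|\le1$ on which $\eps$ is constant,
\begin{equation}\label{osc}
\osc_Jb\le C\big(\osc_J\gamma+|J|^{1/2}\big).
\end{equation}
\end{enumerate}
\end{prop}

In particular, \eqref{stab} applies with $(y,z)=(0,\dist(\mu,\mu'))$, and with $z=0$ when $\mu'=e^{\pm y}\mu$.

\begin{proof}
\textbf{Step 1: Contraction.} By Lemma \ref{l:best}(a), equilibrium targets are the fixed points of
\[
(\mathcal T_\mu h)_t=H_{\eps_t}\big(\E^1[G_t\,m_\mu(L^h_t)]\big).
\]
This map is defined whenever $\mu$ has finite mean, and sends $\mathcal H$ into itself by Lemma \ref{l:best}(c). If $h,h'$ are at distance $\mathfrak d$, then $L^{h'}\le e^{\mathfrak d}L^h$. For $\mu,\mu'$ as in (a), it follows that
\[
m_{\mu'}(L^{h'})\le e^zm_{e^y\mu}(e^{\mathfrak d}L^h)\le e^{z+(y\vee\mathfrak d)}m_\mu(L^h).
\]
By symmetry, $\mathcal T_\mu h$ and $\mathcal T_{\mu'}h'$ are at distance at most $\alpha(z+(y\vee\mathfrak d))$. With $y=z=0$, this shows that $\mathcal T_\mu$ is a contraction. Applied to the two fixed points, it gives \eqref{stab}. The functions $H_i$ have a positive lower bound. Lemma \ref{l:best}(c) then bounds $Q$ from below, and hence $h^{\mu,i}$ from above. The bounds on $A$ follow from \eqref{sandwich}.

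\textbf{Step 2: The threshold.} Fix $t\ge0$. Given $\mathcal F_t$, the path $X_{t+\cdot}$ is the best response to $h_{t+\cdot}$ from $X_t$. Otherwise we could paste that best response after $t$ and increase the profit; the pasting is measurable because projections depend continuously on their data. Given $\mathcal G_t$, the target $h_{t+\cdot}$ is thus a fixed point of $\mathcal T_{\mu_t}$. By uniqueness it is $h^{\mu_t,\eps_t}$, evaluated on the shifted shocks. The value remaining at time $t$ in the stopping problem for $v^h(x)$ is therefore
\begin{equation}\label{snell}
e^{-\rho t}G_t\,v(xG_t;\mu_t,\eps_t).
\end{equation}
By dominated convergence, $t\mapsto X_t$ is c\`adl\`ag in $L^1(\PP^1)$, so $t\mapsto\mu_t$ is c\`adl\`ag for $\dist$. By \eqref{sandwich} and \eqref{stab}, the processes $a$ and \eqref{snell} are c\`adl\`ag. Hence \eqref{snell} is the remaining value at all times simultaneously, and its first zero is an optimal stopping time. Lemma \ref{l:best}(b) gives \eqref{reflect}.

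The case $t=0$ also shows that $L^h_0=A(\mu,i)$ for $h=h^{\mu,i}$. Finally, $X_t=X_{t-}\vee a_t$, so $m_{\mu_t}$ and $m_{\mu_{t-}}$ agree on $[a_t,\infty)$. Thus $h^{\mu_t,\eps_t}$ is also the fixed point of $\mathcal T_{\mu_{t-}}$.

\textbf{Step 3: Oscillation.} Let $y=\osc_Jb+\osc_J\gamma$. For $s<t$ in $J$, put $\Theta=\osc_{[s,t]}\ln M$. Since $X_s\ge a_s$, formula \eqref{reflect} gives $|\ln X_t-\ln X_s|\le y+\Theta$. Under $\PP^1$, the variables $\Theta$ and $X_s$ are independent, so
\[
m_{\mu_t}\le\E^1[e^\Theta]\,m_{e^y\mu_s},\qquad\E^1[e^{-\Theta}]\,m_{\mu_s}\le m_{e^y\mu_t}.
\]
By \eqref{stab}, $\osc_Jb\le\alpha y+C|J|^{1/2}$. As $\alpha<1$, this proves \eqref{osc}.
\end{proof}

On a spell in regime $i$, write $\sigma=\sigma_i$ and set
\[
Z_t=\frac{\ln X_t-b_t}{\sigma},\qquad\psi_t=\frac{\gamma_t-b_t}{\sigma}-\frac{\sigma t}2,\qquad Y=B+\psi .
\]
The path $\psi$ is continuous by \eqref{osc}, and is common to all firms. For $s<t$ in the spell, \eqref{reflect} becomes
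\begin{equation}\label{skor}
\begin{aligned}
Z_t&=\max\Big\{Z_s+Y_t-Y_s,\ \max_{s\le u\le t}(Y_t-Y_u)\Big\},\\
I_t-I_s&=\sigma\Big(\max_{s\le u\le t}(Y_s-Y_u)-Z_s\Big)^+ .
\end{aligned}
\end{equation}
Also $\Lambda(dt)=a_t\E^1[dI_t]$, so $\Lambda([s,t])$ is comparable to $\E^1[I_t-I_s]$. In particular, $\Lambda$ has no atoms in a spell. Since Wiener measure has full support, \eqref{skor} also gives $\Lambda([s,t])>0$ and $\PP^1(Z_t\le z)>0$ for every $z>0$.

\subsection{Second step: Differentiating the threshold}

\subsubsection{Short-time motion of the size distribution}

\begin{lemma}\label{l:reg}
There is a constant $\theta\in(0,1/2]$ such that, almost surely, for each compact interval $K$ in a spell there is $N<\infty$ with
\begin{equation}\label{holder}
\mu_t(\{x:\ln x\in J\})\le N|J|^\theta\qquad\text{for all }t\in K\text{ and all intervals }J.
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{s:app}. \end{proof}

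Call $(\mu,i)$ \emph{$N$-regular} if $\mu$ is carried by $[A(\mu,i),\infty)$ and satisfies the bound in \eqref{holder}. All states $(\mu_t,\eps_t)$, $t\in K$, are $N$-regular. In the rest of this step, constants may depend on $N$.

\begin{lemma}\label{l:rigid}
Let $(\mu,i)$ be $N$-regular and start the equilibrium from $(e^y\mu,i)$. If there is no switch up to $t$ and $|y|+\max_{s\le t}|\gamma_s|+\sqrt t\le\ell\le1$, then
\[
\dist(\mu_t,e^{y+\gamma_t}\mu)\le C\ell^{1+\theta}.
\]
The same estimate, with $y=0$, holds along an equilibrium path from any date at which its state is $N$-regular.
\end{lemma}

\begin{proof}
Let $\xi\sim e^y\mu$, $a=A(\mu,i)$ and $\Theta=\max_{s\le t}|\ln M_s|$. Gaussian tails give
\[
\E^1[e^{2\Theta}(\ell+\Theta)^{1+\theta}]\le C\ell^{1+\theta}.
\]
By Proposition \ref{p:eq}, $|b_s-\ln a|\le C\ell$ for $s\le t$. Hence
\[
0\le e^{-\gamma_t}X_t-\xi M_t\le M_t\big(ae^{C\ell+\Theta}-\xi\big)^+ .
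\]
Since $\xi\ge ae^{-\ell}$, the right side vanishes unless $\ln\xi$ lies in an interval of length $C\ell+\Theta$. Integrating first over $\xi$, we see that its mean is at most $C\ell^{1+\theta}$.

Next, the variable
\[
(\xi M_t)\vee k-\xi\vee k-\one_{\{\xi>k\}}\xi(M_t-1)
\]
lies between $0$ and $\xi|M_t-1|$, and vanishes unless $|\ln\xi-\ln k|\le\Theta$. Its mean is thus at most $Ck\ell^{1+\theta}$, and its last term has mean zero. Altogether,
\[
0\le m_{e^{-\gamma_t}\mu_t}(k)-m_{e^y\mu}(k)\le C(1+k)\ell^{1+\theta}.
\]
Divide by $m_{e^y\mu}(k)\ge k\vee(a/e)$. The argument uses only \eqref{reflect} and Proposition \ref{p:eq}, with the common shocks frozen, so it applies to all starting dates at once.
\end{proof}

\subsubsection{Comparison with a planar obstacle problem}

Let $\disc_r$ be the disc of radius $r$ centered at $0$. We use the following theorem of Caffarelli; see \cite{Caf77,Caf98} and \cite[Chapters 4--6]{PSU}.

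\begin{theorem}[Caffarelli]\label{t:caf}
There are a modulus of continuity $\omega$ and $\theta_0\in(0,1)$ with the following property. Let $U\ge0$ solve $\Delta U=\one_{\{U>0\}}$ in $\disc_1$, with $0\in\partial\{U>0\}$. Suppose that, for some $r_0<1/2$, the set $\{U=0\}\cap\disc_{r_0}$ is not contained in a strip of width $r_0\omega(r_0)$. Then $\partial\{U>0\}$ is a $C^{1,\theta_0}$ curve in a neighborhood of $0$. The size of the neighborhood and the $C^{1,\theta_0}$ bound depend only on $r_0$.
\end{theorem}

\begin{prop}\label{p:diff}
There is a constant $\theta_1\in(0,\theta]$, independent of $N$, with the following property. For every $N$-regular $(\mu,i)$ there is $\beta\in[-\alpha,\alpha]$ such that
\[
|\ln A(e^y\mu,i)-\ln A(\mu,i)-\beta y|\le C|y|^{1+\theta_1},\qquad y\in\mathbb R.
\]
\end{prop}

\begin{proof}
Write $a=A(\mu,i)$ and $\sigma=\sigma_i$, and let $j$ be the other regime. For $w=(w_1,w_2)$, set
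\[
x(w)=ae^{\sigma w_1+\nu w_2},\qquad\mu(w)=e^{\nu w_2}\mu,\qquad V(w)=v(x(w);\mu(w),i).
\]
Then $\{V=0\}=\{w_1\le g(w_2)\}$, where
\[
\sigma g(w_2)=\ln A(e^{\nu w_2}\mu,i)-\ln a-\nu w_2 .
\]
By \eqref{stab}, $g$ is Lipschitz, and $g(0)=0$. We must show that $g$ is differentiable at $0$ with a power remainder. Define also
\[
\mathcal R(x,\mu')=x-H_i(m_{\mu'}(0))+p_i\,v(x;\mu',j),\qquad R(w)=\mathcal R(x(w),\mu(w)).
\]
By \eqref{sandwich} and \eqref{stab}, $V$ and $R$ are bounded and Lipschitz on $\disc_1$. They are nondecreasing in both coordinates, because
\[
v(e^yx;e^y\mu,\cdot)\ge v(e^{(1-\alpha)y}x;\mu,\cdot)\ge v(x;\mu,\cdot),\qquad y\ge0.
\]
Moreover, $V$ is convex in $w_1$, and $\partial_1R\ge C^{-1}$ on $\disc_1$.

\textbf{Step 1: Dynamic programming at scale $\ell$.} Let $\ell$ be small, and put $\iota=\ell^{\theta/2}$ and $\overline V(\ell)=\sup_{\disc_\ell}V$. Start the equilibrium from $(\mu(w),i)$ with $w\in\disc_\ell$. Before the first switch, the equilibrium and all stopping times agree with functionals of $(B,W)$. In this proof, $\mu_t$ and $M_t$ denote these functionals. The process
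\[
\bw_t=w+(\sigma^{-1}\ln M_t,\ \nu^{-1}\gamma_t)
\]
is a planar Brownian motion with constant drift. It satisfies $x(w)G_t=x(\bw_t)$ and $e^{\gamma_t}\mu(w)=\mu(\bw_t)$. Let $T_\ell$ be its exit time from $\disc_\ell$, and let $T\le T_\ell\wedge(\ell^2/\iota)$ be a stopping time.

Apply dynamic programming to \eqref{snell} at the earlier of $T$ and the first switch. By Proposition \ref{p:eq}(b), the value at the switch may be computed from the distribution just before it. Integrate out the exponential switching time, and remove the drift of $\bw$ by Girsanov's theorem. Under the resulting measure $\widetilde\PP$,
\begin{equation}\label{dpp}
V(w)=\sup_{\tau\le T}\widetilde\E\Big[\int_0^\tau\mathcal E_tR_t\,dt+\one_{\{\tau=T\}}\mathcal E_TV_T\Big].
\end{equation}
Here $R_t=\mathcal R(x(\bw_t),\mu_t)$ and $V_t=v(x(\bw_t);\mu_t,i)\ge0$. The factor $\mathcal E_t$ is $e^{-(\rho+p_i)t}G_t$ times the Girsanov density, so its logarithm is linear in $(\bw_t-w,t)$.

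For $t\le T$, Lemma \ref{l:rigid} applies with $C\ell^{1-\theta/4}$ in place of $\ell$. Since $(1-\theta/4)(1+\theta)\ge1+\theta/2$, it gives $\dist(\mu_t,\mu(\bw_t))\le C\iota\ell$. Consequently
\begin{equation}\label{errors}
\mathcal E_t=1+O(\ell),\qquad R_t=R(\bw_t)+O(\iota\ell),\qquad V_t=V(\bw_t)+O\big(\iota\overline V(2\ell)\big).
\end{equation}
For the last estimate, \eqref{sandwich} places $V_t$ between the values of $V$ at $\bw_t\pm(C\iota\ell,0)$. Between these points, convexity bounds $\partial_1V$ by $C\overline V(2\ell)/\ell$.

\textbf{Step 2: Waiting at the threshold is strictly costly.} We show that $f:=-R(0)\ge C^{-1}$. Fix $s\in(0,1/4)$. Start from $w=0$, and let $T$ be the minimum of $\ell^2$ and the exit time from the square $(-s\ell,\ell/2)^2$. On this square,
\[
R(w)-R(0)\ge C^{-1}w_1^+-Cs\ell .
\]
The coordinates of $\bw$ are independent, so $\widetilde\PP(T>t)\le s^2\ell^2/t$ and $\widetilde\E T\le C\ell^2s^2\ln(1/s)$. With probability at least $C^{-1}s$, a given coordinate stays in $(-s\ell,\ell/2)$ until time $\ell^2$ and exceeds $\ell/4$ on $[\ell^2/2,\ell^2]$. Taking $\tau=T$ in \eqref{dpp}, we obtain
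\[
0=V(0)\ge-f\,\widetilde\E\int_0^T\mathcal E_t\,dt+\ell^3\big(C^{-1}s^2-Cs^3\ln(1/s)-C\iota\big).
\]
Choose $s$, and then $\ell$, so that the bracket is positive. This proves the claim.

\textbf{Step 3: Approximation by an exact solution.} For arbitrary small $\ell$, let
\[
U(w)=\sup_{\tau\le T_\ell}\widetilde\E\big[-f\tau+\one_{\{\tau=T_\ell\}}V(\bw_{T_\ell})\big].
\]
This is the solution of the classical obstacle problem $U\ge0$, $\Delta U=2f\one_{\{U>0\}}$ in $\disc_\ell$, with boundary values $V$. We have $\widetilde\E T_\ell\le\ell^2$ and $\widetilde\E T_\ell^2\le C\ell^4$. Hence $\{T_\ell>\ell^2/\iota\}$ has probability at most $\iota$ and contributes at most $C\iota\ell^2$ to $\widetilde\E T_\ell$. Using \eqref{dpp} with $T=T_\ell\wedge(\ell^2/\iota)$ and \eqref{errors}, we get
\[
|V-U|\le C\iota\big(\ell^2+\overline V(2\ell)\big)\qquad\text{on }\disc_\ell .
\]
Harnack's inequality gives $\sup_{\disc_{\ell/2}}U\le C(U(0)+\ell^2)$. Since $V(0)=0$, it follows that
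\[
\overline V(\ell/2)\le C\ell^2+C\ell^{\theta/2}\,\overline V(2\ell).
\]
Starting from $\overline V\le C$, finitely many applications give $\overline V(\ell)\le C\ell^2$. Thus
\begin{equation}\label{close}
|V-U|\le C\iota\ell^2\qquad\text{on }\disc_\ell .
\end{equation}

\textbf{Step 4: The free boundaries are close.} We claim that for each $C_1$ there is $C_2$ such that, if $V\le C_1\iota\ell^2$ on a disc of radius $s=C_2\sqrt\iota\,\ell$ inside $\disc_\ell$, then $V$ and $U$ vanish at its center $w$.

Use \eqref{dpp}, with $T$ the minimum of $\ell^2/\iota$ and the exit time from that disc. The running reward is at most $-f/2$, and the terminal reward is at most $C\iota\ell^2$. For $\tau\le T$,
\[
3\widetilde\E\tau=\widetilde\E\big[|\bw_\tau-w|^2+\tau\big]\ge s^2\,\widetilde\PP(\tau=T).
\]
For large $C_2$, no stopping time has a positive payoff, so $V(w)=0$. The same argument applies to $U$, by \eqref{close}.

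Now let $w\in\disc_{\ell/2}$. If $w_1\le g(w_2)-Cs$, then $V$ vanishes on the disc of radius $s$ around $w$, so $U(w)=0$. Conversely, if $U(w)=0$, then $V(w)\le C\iota\ell^2$. By monotonicity this bound holds on the disc of radius $s$ around $w-(s,s)$, so $V$ vanishes at that point. Hence, within $\disc_{\ell/2}$,
\begin{equation}\label{fb}
\{w_1\le g(w_2)-C\sqrt\iota\,\ell\}\subset\{U=0\}\subset\{w_1\le g(w_2)+C\sqrt\iota\,\ell\}.
\end{equation}

\textbf{Step 5: Flatness.} By \eqref{fb}, $U$ has a free boundary point $w^*$ with $|w^*|\le C\sqrt\iota\,\ell$. Since $g$ is Lipschitz, $\{U=0\}$ contains, within $\disc_{\ell/2}$, a cone of fixed aperture whose vertex is within $C\sqrt\iota\,\ell$ of $w^*$. Rescale the disc of radius $\ell/4$ around $w^*$ to $\disc_1$ and normalize the equation. For a fixed small $r_0$, Theorem \ref{t:caf} then applies for all small $\ell$.

Put $\ell'=\iota^{1/4}\ell$. The free boundary points within $C\ell'$ of $w^*$ lie within $C\iota^{\theta_0/4}\ell'$ of a line. By \eqref{fb}, so does the graph of $g$ over $[-\ell',\ell']$. The line has bounded slope because $g$ is Lipschitz. As $\ell'=\ell^{1+\theta/8}$, there is $\theta_1>0$ such that, for every small $\ell'$ and some slope $k_{\ell'}$,
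\[
|g(w_2)-k_{\ell'}w_2|\le C(\ell')^{1+\theta_1},\qquad|w_2|\le\ell'.
\]
It follows that $|k_{\ell'}-k_{\ell'/2}|\le C(\ell')^{\theta_1}$. Summing over dyadic scales proves the expansion for small $y$. The case of large $y$, and the bound $|\beta|\le\alpha$, follow from \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Lemma \ref{l:reg} and Proposition \ref{p:diff} show that $\beta_t$ exists and $|\beta_t|\le\alpha$. Let $s<t$ in $K$, with $r=t-s$ small. By L\'evy's modulus of continuity, Lemma \ref{l:rigid} applies from date $s$ with $\ell=C\sqrt{r\ln(1/r)}$. By \eqref{stab} and the scale invariance of $\dist$,
\[
|\ln A(e^y\mu_t,i)-\ln A(e^{y+\gamma_t-\gamma_s}\mu_s,i)|\le C\ell^{1+\theta},\qquad y\in\mathbb R.
\]
Taking $y=0$ gives $b_t-b_s=\beta_s(\gamma_t-\gamma_s)+O(\ell^{1+\theta_1})$. Taking $y=\ell$ and subtracting gives $|\beta_t-\beta_s|\le C\ell^{\theta_1}$. This proves (i) for any $\vartheta<\theta_1/2$.
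\end{proof}

\subsection{Third step: Computing the spectrum}

\begin{lemma}\label{l:exp}
The limit in \eqref{lambda} exists locally uniformly on $(0,\infty)^2$. It is concave and nondecreasing in $q$, and $\lambda$ and $\partial_q\lambda$ are jointly continuous. Moreover:
\begin{enumerate}
\item[(a)] $\lambda(\chi,0+)=0$, $\ 1/2<\partial_q\lambda(\chi,0+)<\infty$, and $\partial_q\lambda(\chi,q)\to0$ as $q\to\infty$.
\item[(b)] $\lambda(\chi,1)=1/2$ and, with $\varrho=\chi^2/(1+\chi^2)$,
\[
\frac12<\lambda(\chi,2)=\frac{\pi}{2\arccos(-\varrho)}\le D(\chi)<1 .
\]
\item[(c)] For $q,\iota>0$ and all large $T$, locally uniformly in $\chi$,
\[
\PP\big(S_T(\chi W)\ge T^{-\partial_q\lambda-\iota},\ W_T\ge0\big)\ge T^{q\partial_q\lambda-\lambda-\iota}.
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{s:app}. \end{proof}

From now on we condition on the path of $\eps$. Spells are then deterministic, $W$ is a Brownian motion, and $\chi$ is adapted to its filtration. The values of $\chi$ lie in a fixed compact subset of $(0,\infty)$. After decreasing $\vartheta$, part (i) gives
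\begin{equation}\label{freeze}
|\psi_t-\psi_s-\chi_s(W_t-W_s)|\le(t-s)^{1/2+\vartheta}
\end{equation}
for all sufficiently close $s<t$ in a compact part of a spell. Write $\chi_J$ for the value of $\chi$ at the left endpoint of $J$.

\begin{prop}\label{p:up}
Let $q>0$ and let $K$ be a compact interval in a spell. Almost surely, as $r=2^{-n}\to0$,
\begin{equation}\label{upper}
\sum_{J\in\mathcal D_n,\,J\cap K\ne\emptyset}\Lambda(J)^q\,r^{-\Psi(\chi_J,q)}\le r^{-o(1)}.
\end{equation}
\end{prop}

\begin{proof}
Fix $k\ge1$ and put $r_j=r^{(1+\vartheta)^{-j}}$ for $0\le j\le k$. For $J=[t,t+r]$, let $s_0=t$ and $s_j=s_{j-1}-r_j$. For large $n$, all the intervals $[s_j,t+r]$ lie in the spell, and $\psi$ oscillates by at most $n\sqrt{r_j}$ on each. For a given $J$, the same holds for $B$ outside an event of $\PP^1$-probability $Ce^{-n^2/C}$.

Outside that event, consider a firm that invests during $J$. Its process $Z$ vanishes somewhere in $J$. By \eqref{skor}, $I$ increases by at most $Cn\sqrt r$ on $J$, and $Z_{s_j}\le2n\sqrt{r_j}$ for every $j$. Since $r_j^{1/2+\vartheta}\le\sqrt{r_{j-1}}$, formulas \eqref{skor} and \eqref{freeze} give, for $1\le j\le k$,
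\[
\max_{s_j\le u\le s_{j-1}}\big\{B_{s_{j-1}}-B_u+\chi_{s_j}(W_{s_{j-1}}-W_u)\big\}\le3n\sqrt{r_{j-1}}.
\]
These $k$ events are independent under $\PP^1$. If $P_j$ are their $\PP^1$-probabilities, then
\begin{equation}\label{product}
\Lambda(J)\le Cn\sqrt r\prod_{j=1}^kP_j+Ce^{-n^2/C}.
\end{equation}

Let $T_j=r_j/(9n^2r_{j-1})$. By time reversal and scaling, the law of $P_j$ given $W$ up to $s_j$ is that of $S_{T_j}(\chi W)$ at $\chi=\chi_{s_j}$. Also, $P_j$ is known at time $s_{j-1}$. Successive conditioning shows that
\[
\Pi_J=\prod_{j=1}^kP_j^q\exp\phi_{T_j}(\chi_{s_j},q)
\]
has mean one. By Markov's inequality and Borel--Cantelli, $\sum_J\Pi_J\le n^2/r$ for all large $n$. Lemma \ref{l:exp} and the continuity of $\chi$ give, uniformly in $J$,
\[
\sum_{j=1}^k\phi_{T_j}(\chi_{s_j},q)=\big[\big(1-(1+\vartheta)^{-k}\big)\lambda(\chi_J,q)+o(1)\big]\ln(1/r).
\]
By \eqref{product}, the left side of \eqref{upper} is thus at most $r^{-C(1+\vartheta)^{-k}-o(1)}$, with $C$ independent of $k$. Let $k\to\infty$.
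\end{proof}

\begin{prop}\label{p:low}
Let $\mathcal N\subset(0,\infty)$ be a compact interval, and let $q,u,d>0$ satisfy
\[
\partial_q\Psi(\chi,q)<u,\qquad d<q\,\partial_q\Psi(\chi,q)-\Psi(\chi,q),\qquad\chi\in\mathcal N.
\]
Almost surely, every open subinterval of a spell on which $\chi_t\in\mathcal N$ contains a compact set $E$ with $\dim_HE\ge d$ such that
\[
\inf_{t\in E}\Lambda([t-r,t+r])\ge r^u\qquad\text{for all small }r.
\]
\end{prop}

\begin{proof}
Choose $u'<u$ and $d'>d$ satisfying the same inequalities. Then $u'>1/2$ and $d'<1$. Let $\hat\chi_t$ be the point of $\mathcal N$ nearest to $\chi_t$, and let $\mathsf m$ be a large multiple of $4$.

\textbf{Step 1: A random Cantor set.} Start from a closed interval in a spell, called the root. Divide each interval $[t,t+r]$ into $\mathsf m$ parts of length $r'=r/\mathsf m$. Its \emph{children} are the $\mathsf m/4$ alternate parts in its right half. For a child $[t',t'+r']$, put
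\[
T=(t'-t)/r'\in[\mathsf m/2,\mathsf m],\qquad\widehat W_s=(W_{t'-r's}-W_{t'})/\sqrt{r'} .
\]
Call the child \emph{good} if
\[
S_T(\hat\chi_t\widehat W)\ge\mathsf m^{1/2-u'}\qquad\text{and}\qquad W_{t'}\le W_t .
\]
This event is known at time $t'$. By Lemma \ref{l:exp}(c), its probability given $W$ up to $t$ is at least $\mathsf m^{d'-1}$. Let the \emph{weight} of the child be the indicator of this event divided by that conditional probability. Let $E$ be the set of points that lie in a good interval of every generation.

Let $\varpi$ be the probability measure that splits mass equally among children. Let $\mathsf w_n(x)$ be the product of the weights of the first $n$ intervals containing $x$. Successive conditioning gives $\E\,\mathsf w_n(x)=1$.

Suppose that $x<x'$ share their intervals exactly up to generation $k$. The first $k+1$ weights of $x'$ are each at most $\mathsf m^{1-d'}$. The product of its remaining weights has conditional mean one at the left endpoint of its interval of generation $k+1$, and $\mathsf w_n(x)$ is known by then. Hence
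\[
\E[\mathsf w_n(x)\mathsf w_n(x')]\le\mathsf m^{(1-d')(k+1)}.
\]
Rescale the root to length one, so that $|x-x'|\ge\mathsf m^{-k-1}$. Then
\[
\E\iint\frac{\mathsf w_n(x)\mathsf w_n(x')}{|x-x'|^d}\,\varpi(dx)\varpi(dx')\le\sum_{k\ge0}(4/\mathsf m)^k\,\mathsf m^{(1-d'+d)(k+1)},
\]
which is finite for large $\mathsf m$. This also bounds the second moment of the mass of $\mathsf w_n\varpi$. By the Paley--Zygmund and Markov inequalities, with probability bounded away from zero, infinitely many of these measures have mass at least $1/2$ and $d$-energy below a fixed constant. A weak limit point is carried by $E$, so $\dim_HE\ge d$ by Frostman's criterion.

The probability bound does not depend on the root, and it holds conditionally on $W$ up to the root's left endpoint. For each rational date in a spell, take disjoint roots increasing to that date. By the conditional Borel--Cantelli lemma, the construction succeeds for infinitely many of them.

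\textbf{Step 2: Investment near the Cantor set.} Take a successful root inside the given open interval, so that $\hat\chi=\chi$ on it. Take it so short that the error in \eqref{freeze} is at most $\sqrt{r'}/2$ on every interval $[t,t+r]$ of the construction. For a good child, consider the events
\begin{gather*}
\{Z_t\le2\sqrt r\},\qquad\{B_{t'}-B_t\le-4\sqrt r\},\\
\Big\{\max_{t\le s\le t'}\big(B_{t'}-B_s+\chi_t(W_{t'}-W_s)\big)\le\sqrt{r'}\Big\}.
\end{gather*}
By \eqref{skor}, the first two imply $I_{t'}-I_t\ge\sigma\sqrt r$, and all three imply $Z_{t'}\le2\sqrt{r'}$. Under $\PP^1$, the first is independent of the others. The last two are decreasing in the increments of $B$, so they are positively correlated. The second has probability at least $c_0=\PP(B_{1/2}\le-4)$. Therefore
\begin{align*}
\PP^1(Z_{t'}\le2\sqrt{r'})&\ge c_0\,\mathsf m^{1/2-u'}\,\PP^1(Z_t\le2\sqrt r),\\
\Lambda([t,t+r])&\ge C^{-1}\sqrt r\,\PP^1(Z_t\le2\sqrt r).
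\end{align*}
The probability at the root is positive. Thus every interval of generation $n$ that meets $E$ has mass at least a positive constant times $(c_0\mathsf m^{-u'})^n$. This proves the claim once $\mathsf m$ is so large that $c_0\mathsf m^{-u'}>\mathsf m^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)--(iv)]
Work on the event where Propositions \ref{p:up} and \ref{p:low} hold for all rational data. Write $r=2^{-n}$.

(ii) Fix $\iota>0$. Since $\Psi(\chi,1)=0$, there is a rational $s\in(0,1)$ such that, on the range of $\chi$,
\[
\Psi(\chi,1+s)\ge s(D(\chi)-\iota),\qquad\Psi(\chi,1-s)\ge-s(D(\chi)+\iota).
\]
By \eqref{upper} with $q=1+s$, the intervals with $\Lambda(J)\ge r^{D(\chi_J)-2\iota}$ have total mass at most $r^{s\iota-o(1)}$. The same bound holds with their neighbors included, because $D(\chi_t)$ is continuous. By \eqref{upper} with $q=1-s$, it also holds for the intervals with $\Lambda(J)\le r^{D(\chi_J)+2\iota}$. By Borel--Cantelli, $\Lambda$-almost every $t$ lies in only finitely many of these intervals. Letting $\iota\to0$ gives the local dimension $D(\chi_t)$, which lies in $(1/2,1)$ by Lemma \ref{l:exp}(b). In particular, $\Lambda$ has infinite density $\Lambda$-almost everywhere, so it is singular. The other claims were noted after \eqref{skor}.

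(iii) The maximum defining $F(u)$ is attained, because $\Psi^*$ is upper semicontinuous. Let $F'>F(u)$. Cover $K$ by finitely many open intervals, on each of which $qu'-\Psi(\chi_t,q)\le F'$ for some rational $q$ and some $u'>u$. By \eqref{upper}, each contains at most $r^{-F'-o(1)}$ intervals $J\in\mathcal D_n$ with $\Lambda(J)\ge r^{u'}$. A date with $\mathfrak h(t)\le u$ lies in or next to such a $J$ for infinitely many $n$. This gives the upper bound on the dimension, and emptiness when $F(u)<0$.

Suppose now that $F(u)=\Psi^*(\chi^*,u)>0$, with $\chi^*=\chi_{t^*}$ and $t^*\in K$. Let $0<d<F(u)$. There is $q$ such that the two inequalities of Proposition \ref{p:low} hold at $\chi^*$. Indeed, if $u>\partial_q\Psi(\chi^*,0+)$, any small $q$ will do. Otherwise, by Lemma \ref{l:exp}(a), we can choose $q$ with $\partial_q\Psi(\chi^*,q)$ slightly below $u$, and use the continuity of the finite concave function $\Psi^*(\chi^*,\cdot)$ on $(1/2,\infty)$. The inequalities persist for nearby rational data and for $\chi$ near $\chi^*$. Proposition \ref{p:low}, applied in $K$ near $t^*$, gives the lower bound.

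(iv) Since $\Psi(\chi,2)=\lambda(\chi,2)$, the upper bound on the sum follows from \eqref{upper}. For the lower bound, note that
\[
2\,\partial_q\Psi(\chi,2)-\Psi(\chi,2)=1-\lambda(\chi,2)+2\,\partial_q\lambda(\chi,2)>0 .
\]
Apply Proposition \ref{p:low} with $q=2$ near a minimizer of $\lambda(\chi_t,2)$. We may take $2u-d$ arbitrarily close to the minimum. The set $E$ meets at least $r^{-d+o(1)}$ intervals of $\mathcal D_n$. Each of them, or one of its neighbors, has mass at least $r^u/3$. The sum is therefore at least $r^{2u-d+o(1)}$. Lemma \ref{l:exp}(b) gives the stated formula.
\end{proof}

\appendix
\section{Some proofs}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:best}]
(a) Let $\mathcal C(\xi)$ be the set of processes $GL$ of finite norm, with $L$ adapted, c\`adl\`ag, nondecreasing and $L_0\ge\xi$. It is closed and convex. Let $X^0=GL^h$ be the projection of $h$ on the cone $\mathcal C(0)$. It is homogeneous in $h$. It does not depend on $\xi$, because averaging over $\xi$ cannot increase the distance to $h$. If $h\le h'$ have projections $X^0,X'$, then
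\[
(X^0\wedge X'-h)^2+(X^0\vee X'-h')^2\le(X^0-h)^2+(X'-h')^2 ,
\]
and uniqueness of projections gives $X^0\le X'$.

Let $\widehat X=X^0\vee\xi G$ and $X\in\mathcal C(\xi)$. The process $\check X=X+X^0-\widehat X=X-\xi G+(X^0\wedge\xi G)$ belongs to $\mathcal C(0)$. Both $\widehat X$ and $\check X$ lie between $X^0$ and $X$, and they have the same sum as these two. By convexity,
\[
\|\widehat X-h\|^2+\|\check X-h\|^2\le\|X-h\|^2+\|X^0-h\|^2 .
\]
Since $\|\check X-h\|\ge\|X^0-h\|$, the process $\widehat X$ is optimal in $\mathcal C(\xi)$.

(b) For $GL\in\mathcal C(0)$, let $\tau_x=\inf\{t:L_t\ge x\}$. By Fubini's theorem,
\[
\|GL-h\|^2-\|h\|^2=2\int_0^\infty\E\Big[\int_{\tau_x}^\infty e^{-\rho t}G_t(xG_t-h_t)\,dt\Big]dx .
\]
The inner expectation is minimal when $\tau_x$ attains $v^h(x)$. For $L_t=\sup_{s\le t}a_s/G_s$, this holds for almost every $x$. This process has finite norm after multiplication by $G$: Doob's inequality in reversed time, given $\eps$, yields $\E\sup_{s\le t}(G_t/G_s)^2\le4e^{\bar\sigma^2t}$, and $\rho>\bar\sigma^2$.

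(c) By \eqref{sandwich} and (a), it suffices to take $h\equiv1$. The choice $\tau=\infty$ shows that $A^1<\infty$. It\^o's formula for the nonnegative process $e^{-\rho t}(G_t-1)^2$ gives
\[
(\rho+2\delta-\bar\sigma^2)\,\E\int_0^\tau e^{-\rho t}G_t^2\,dt\le2(\rho+\delta)\,\E\int_0^\tau e^{-\rho t}G_t\,dt .
\]
Hence $A^1\ge(\rho+2\delta-\bar\sigma^2)/(2\rho+2\delta)$ for either initial regime. The stopping problem is Markovian in $(xG,\eps)$, so (b) applies with $a_t$ the value of $A^1$ for the regime $\eps_t$. Thus $GL^1\ge a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reg}]
We count scales as in Krylov's square root law \cite{Kry03}. Let $t\ge4^{-n}$ be a multiple of $16^{-n}$. Put $J_j=[t-4^{-j},t-4^{-j-1}]$ for $n\le j<2n$, and $J_{2n}=[t-16^{-n},t]$. For a path $w$, let
\[
\Sigma(w)=\sum_{j=n}^{2n}2^j\osc_{J_j}w .
\]
For a Brownian path, the terms are independent and have uniformly bounded exponential moments. Hence $\PP(\Sigma(W)>C_1n)\le32^{-n}$ for some constant $C_1$. By Borel--Cantelli and \eqref{osc}, there is a deterministic $C_2$ such that, almost surely, $\Sigma(\psi)\le C_2n$ for all large $n$ and all grid points $t$ near $K$.

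Freeze the common shocks. If $Z_u=0$ for some $u\in J_{2n}$, then \eqref{skor} gives $Y_s\ge Y_u$ for all earlier $s$ in the spell. Thus, for $n\le j<2n$,
\begin{equation}\label{tests}
2^j\big(B_{t-4^{-j}}-B_{t-4^{-j-1}}\big)\ge-\Xi_j,\qquad\Xi_j:=2^j\Big(\sum_{l>j}\osc_{J_l}B+\sum_{l\ge j}\osc_{J_l}\psi\Big).
\end{equation}
We have $\sum_j\Xi_j\le2\Sigma(B)+2\Sigma(\psi)$. So, if $\Sigma(B)\le C_1n$, at least $n/2$ of the $\Xi_j$ are at most $4(C_1+C_2)$.

Reveal the increments of $B$ in order of decreasing $j$. The left side of \eqref{tests} is Gaussian with variance $3/4$, and is independent of $\Xi_j$ and of all that was revealed before. When $\Xi_j\le4(C_1+C_2)$, the conditional probability of \eqref{tests} is at most a constant $c_1<1$. Hence $Z$ vanishes in $J_{2n}$ with $\PP^1$-probability at most $32^{-n}+c_1^{n/2}$.

Any interval of length at most $16^{-n}$ is covered by two grid intervals. So there is a deterministic $\theta\in(0,1/2]$ such that
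\[
\PP^1(Z\text{ vanishes in }[t-r,t])\le Cr^\theta
\]
for all $t\in K$ and all small $r$. If $Z$ does not vanish there, then $Z_t=Z_{t-r}+Y_t-Y_{t-r}$, and the right side has a density bounded by $r^{-1/2}$. Taking $r=|J|$ proves \eqref{holder} for short intervals. Increasing $N$ covers the others.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:exp}]
The function $S_T$ is positive and increasing in the path. It is log-concave by Pr\'ekopa's theorem. We also use the FKG inequality: increasing functionals of a Brownian path are positively correlated. Both facts are recalled in \cite[Section 2]{MM}. Primes denote derivatives in $q$. The function $\phi_T(\chi,\cdot)$ is smooth, concave and nondecreasing, with $\phi_T(\chi,0+)=0$. The reflection principle gives $\phi_T(\chi,1)=\frac12\ln T+O(1)$.

\textbf{Step 1: A differential inequality.} First impose the constraint defining $S_T$ only at the points of a finite grid. The probability then has the form $e^{-U(x)}=\PP(\mathsf g+\chi x\in\mathcal O)$. Here $\mathsf g$ is a standard Gaussian vector, $x$ is the vector of normalized increments of $W$, and $\mathcal O$ is convex. The function $U$ is smooth and convex, and $\nabla U=-\chi\bar{\mathsf g}$, where $\bar{\mathsf g}=\E[\mathsf g\,|\,\mathsf g+\chi x\in\mathcal O]$. By Jensen's inequality,
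\[
e^{|\bar{\mathsf g}|^2}\le\E\big[e^{\bar{\mathsf g}\cdot\mathsf g}\,\big|\,\mathsf g+\chi x\in\mathcal O\big]\le e^{|\bar{\mathsf g}|^2/2+U},
\]
so $|\nabla U|^2\le2\chi^2U$. By the Brascamp--Lieb inequality \cite{BL}, the law proportional to $e^{-qU(x)-|x|^2/2}dx$ satisfies the Poincar\'e inequality with constant one. Under this law, $U$ has mean $\phi_T'$ and variance $-\phi_T''$. Thus
\begin{equation}\label{di}
-\phi_T''\le2\chi^2\phi_T',\qquad\text{that is,}\qquad q\mapsto e^{2\chi^2q}\phi_T'(\chi,q)\ \text{ is nondecreasing.}
\end{equation}
As the grid is refined, these concave functions converge together with their derivatives. So \eqref{di} holds for the original $\phi_T$. Since $\phi_T'(\chi,1)\le\phi_T(\chi,1)$, we obtain, for bounded $\chi$ and $T\ge2$,
\begin{equation}\label{lip}
0\le\phi_T'\le C\ln T .
\end{equation}

\textbf{Step 2: Convergence.} Let $Y=B+\chi W$ and $T,T'\ge1$. Suppose that $1+Y\ge0$ on $[0,T]$, that $Y_T\ge\sqrt T$, and that $Y_{T+s}-Y_T\ge-\sqrt T$ for $s\le TT'$. Then $1+Y\ge0$ on $[0,TT']$. Apply FKG to the first two events, first in $B$ and then in $W$, and use independence and scaling for the third. This gives
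\[
\phi_{TT'}\le\phi_T+\phi_{T'}+C_q,\qquad C_q=-\ln\E\big[\PP^1(Y_1\ge1)^q\big].
\]
By subadditivity, $\lambda$ exists, and $\lambda\le(\phi_2+C_q)/\ln2$. Both conditional probabilities in this bound have essential supremum one, so $\lambda(\chi,q)=o(q)$ as $q\to\infty$.

If $\chi=(1-s)\chi_1+s\chi_2$ with $\chi_1,\chi_2>0$ and $0<s<1$, then log-concavity, FKG and \eqref{lip} give
\[
\phi_T(\chi,q)\le\phi_T(\chi_1,(1-s)q)+\phi_T(\chi_2,sq)\le\phi_T(\chi_1,q)+Csq\ln T .
\]
For $\chi,\chi_1$ in a compact interval, we may choose $\chi_2$ in a slightly larger one with $s\le C|\chi-\chi_1|$. The functions $\phi_T/\ln T$ are therefore locally Lipschitz in $(\chi,q)$, uniformly in $T$, and they converge locally uniformly.

By \eqref{di}, the derivative of the concave function $\lambda(\chi,\cdot)$ has no downward jump, so it exists everywhere. Concavity then shows that $\lambda'$ is jointly continuous and that $\phi_T'/\ln T\to\lambda'$ locally uniformly.

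\textbf{Step 3: Proof of (a) and (b).} By \cite[Theorem 1.1]{MM}, $-\ln S_T(\chi W)/\ln T$ converges in $L^1$ to a constant $\lambda_0>1/2$. Thus $\phi_T'(\chi,0+)/\ln T\to\lambda_0$, and \eqref{di} gives $\lambda'(\chi,q)\ge e^{-2\chi^2q}\lambda_0$. Together with \eqref{lip} and $\lambda=o(q)$, this proves (a). Since $\lambda'$ is nonincreasing and $\int_0^1\lambda'\,dq=1/2$, we get $\lambda'(\chi,1)<1/2$, that is, $D(\chi)<1$.

Next, $\E[S_T(\chi W)^2]$ is the probability that two Brownian motions with correlation $\varrho$ both stay above $-1$ until $T$. Equivalently, a planar Brownian motion stays in a wedge of angle $\arccos(-\varrho)$. The survival exponent in a wedge is $\pi$ divided by twice its angle \cite{Spi}, which gives $\lambda(\chi,2)$. By concavity, $D(\chi)\ge\frac12+\lambda(\chi,2)-\lambda(\chi,1)=\lambda(\chi,2)$.

\textbf{Step 4: Proof of (c).} Tilt the law of $W$ by $S_T^qe^{\phi_T}$. Then $-\ln S_T$ has mean $\phi_T'$, and its variance is at most $C\ln T$ by \eqref{di} and \eqref{lip}. With tilted probability at least $1/2$, it lies within $C\sqrt{\ln T}$ of its mean. Undoing the tilt gives
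\[
\PP\big(-\ln S_T\le\phi_T'+C\sqrt{\ln T}\big)\ge\tfrac12\exp\big(q\phi_T'-\phi_T-qC\sqrt{\ln T}\big).
\]
By FKG, requiring also $W_T\ge0$ costs at most a factor $2$. The convergence in Step 2 completes the proof.
\end{proof}

\end{document}
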